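# Noise Makes Non-Parametric Approximate Linear Programming Optimally Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric approximate linear programming (NP-ALP) writes one Bellman constraint per sample and keeps only those that are active at the solution. Few survive in practice, but the only known bound on their number is the sample size $n$. We determine this number up to logarithmic factors. Suppose that states have dimension $m$, state-actions have dimension $D\ge2$, and NP-ALP is tuned for its usual accuracy $\epsilon=(\ln n/n)^{1/(D+2)}$. In every MDP with Lipschitz $Q^*$ and non-degenerate noise, $\tilde\Theta(\epsilon^{-m})$ constraints are active. No function of the same form and accuracy can use substantially fewer. Noise is responsible for this compression: without it $n^{1-o(1)}$ constraints can be active, and adding a coin flip to each reward restores the optimal size. We also find how the size varies with the number of neighbors $k$, and show that the benefit of noise ends at $k=n^{2/(D+1)}$.

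## 1 Introduction and motivation

A non-parametric policy can be as large as the data it was trained on. NP-ALP (Pazis and Parr 2011; 2013) appears to avoid this cost. Its value function is a maximum of cones, one per active Bellman constraint, and its authors report that most constraints are inactive. Storage, action selection and their method for solving large programs all benefit from this observation.

It is not clear why the observation should be true. The program has no sparsity penalty. It has at least as many variables as Bellman constraints, so counting dimensions gives nothing. In the exact linear program of an MDP, every state has an active constraint. This paper asks how many constraints NP-ALP keeps, and what makes the others inactive.

The intuition behind the answer is as follows. Each constraint averages $k$ samples in a window of radius about $h$. Moving the window by $t$ exchanges about $kt/h$ samples, so noise changes the average by about $\sqrt{t/(kh)}$. For small $t$ this exceeds any Lipschitz allowance, and one fortunate constraint dominates its neighbors. A proof must also account for the fact that the quantities being averaged depend on the solution itself.

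We make three contributions: 1) We bound the number of active and nearly active constraints, for arbitrary bounded, non-degenerate noise in the rewards or transitions. 2) We prove that under the standard tuning this bound is tight up to logarithmic factors on every instance. It is the size of an $\epsilon$-net of the state space alone, even when actions are continuous. 3) On the torus, for a sufficiently large Lipschitz parameter, we find the exact exponent of the solution size for $k$ below $n^{2/(D+1)}$, and prove that noiseless problems have polynomially larger solutions.

## 2 Background

We consider an MDP with states $\mathcal S$, actions $\mathcal A$ and discount $\gamma\in[0,1)$. A state-action $x=(s,a)$ produces a random *outcome* $z=(r,s')$, consisting of a reward with $|r|\le R_{\max}$ and a next state. The optimal value functions satisfy
$$Q^*(x)=\mathbb E[y(z)\mid x],\qquad y(z)=r+\gamma V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).$$
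We write $V^\pi$ for the value of a policy $\pi$ and $\|\cdot\|$ for the max-norm. It is standard that if $Q^*(s,\pi(s))\ge V^*(s)-\epsilon$ for all $s$, then $\|V^*-V^\pi\|\le\epsilon/(1-\gamma)$.

The learner observes independent samples $(x_j,z_j)$, $j=1,\dots,n$, where $x_j=(s_j,a_j)$ and $z_j=(r_j,s'_j)$. The *noise* of sample $j$ is $\xi_j=y(z_j)-Q^*(x_j)$. Given $x_j$, it has mean zero and some variance $\sigma_j^2$, and $|\xi_j|\le B:=2R_{\max}/(1-\gamma)$.

## 3 Non-parametric ALP and its active set

### Definitions and assumptions

Let $\mathcal S=[0,1]^m$ and $\mathcal A=[0,1]^{D-m}\times\mathcal A_0$, where $\mathcal A_0$ is finite, $1\le m\le D$ and $D\ge2$. The cubes may be replaced by flat tori throughout. The distance $d$ is Euclidean in the continuous coordinates, plus 1 if the $\mathcal A_0$ coordinates differ. We assume that:

- The $x_j$ have a common density, bounded above and away from zero.
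- $Q^*$ is $L_Q$-Lipschitz, and the algorithm uses a fixed constant $L>L_Q$.
- The number of neighbors is $k=n^{\kappa+o(1)}$ for some $\kappa\in(0,1)$.

The MDP is *noisy* if $\operatorname{Var}(y(z)\mid x)\ge\sigma^2>0$ for all $x$, and *noiseless* if this variance is always zero. We assume no continuity of the transition model and no density for the noise. Set
$$\lambda=\ln n,\qquad h=(k/n)^{1/D},\qquad \rho=\lambda^2n^{-1/D}.$$
Thus $h$ is the scale of a window, and $\rho=o(h)$ slightly exceeds the spacing of the samples.

Positive constants $c,C$ may depend on the fixed parameters above and may change between occurrences. All statements are for sufficiently large $n$. *With high probability* means with probability $1-O(n^{-3})$.

### The algorithm

Let $N_i$ index the $k$ samples nearest to $x_i$, including $x_i$, and let $h_i$ be the distance to the farthest of them. Ties have probability zero. For $f\in\mathbb R^n$ define
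$$(Af)_i=\frac1k\sum_{j\in N_i}f_j,\qquad \beta_i=\frac Lk\sum_{j\in N_i}d(x_i,x_j).$$
The program of Pazis and Parr (2013) minimizes $\sum_iV(s_i)$ over $L$-Lipschitz functions $V$, subject to the Bellman constraints
$$V(s_i)\ge\frac1k\sum_{j\in N_i}\big(r_j+\gamma V(s'_j)\big)-\beta_i,\qquad i=1,\dots,n.$$

### Key properties

**The solution is a fixed point.** For $q\in\mathbb R^n$ let
$$V_q(s)=\max_i\{q_i-Ld(s,s_i)\},\qquad (Uq)_j=V_q(s_j'),\qquad F(q)=A(r+\gamma Uq)-\beta .$$
The map $U$ is monotone and commutes with adding constants. Hence $F$ is a monotone $\gamma$-contraction. Call its fixed point $\tilde q$, and put $\tilde V=V_{\tilde q}$.

The function $\tilde V$ is feasible. Any feasible $V$ dominates $V_q$, where $q$ lists the right-hand sides of its constraints, and iterating this inequality gives $V\ge\tilde V$. The objective may leave some next-state values undetermined, so by *the* solution we mean this least one.

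**Only active constraints are stored.** The *slack* of constraint $i$ is $\tilde V(s_i)-\tilde q_i\ge0$. The *active set* $\hat{\mathcal S}$ consists of the indices with zero slack. If $i$ attains the maximum defining $\tilde V(s)$, then $\tilde V(s_i)\le\tilde V(s)+Ld(s,s_i)=\tilde q_i$, so $i\in\hat{\mathcal S}$. The NP-ALP policy $\pi$ plays $a_i$ at $s$.

### Practical considerations

Our upper bound counts all constraints with slack at most $\rho$, so it also applies to approximate computation. After $O(\lambda)$ applications of $F$ to the zero vector we have $\|q-\tilde q\|\le\rho/4$. Keep the indices with $V_q(s_i)-q_i\le\rho/2$. They include $\hat{\mathcal S}$, and all have true slack at most $\rho$. The program restricted to these Bellman constraints still has solution exactly $\tilde V$, because $\tilde V$ remains a fixed point of the restricted backup.

## 4 Sparsity bounds

We will show that a nearly active constraint can be made the largest in its region of the state space by a barely detectable change to the data. Few constraints can be the largest in their regions, so few can be nearly active. The changes to the data occur only in the analysis.

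Rank the members of $N_i$ from the outside in, so that the farthest from $x_i$ has rank 1.

**Lemma 4.1.** *With high probability, for all $i$ and $l$:*

*(a) Every ball of radius $\rho/10$ contains a sample. Every ball of radius $\rho$ contains at most $C\lambda^{2D}$ samples.*

*(b) $ch\le h_i\le Ch$.*

*(c) If $t\ge\max\{\rho,d(x_i,x_l)\}$, every member of $N_i\setminus N_l$ has rank at most $Ckt/h$. In particular, $|N_i\setminus N_l|\le Ckt/h$.*

*(d) If $d(x_i,x_l)\ge\rho$, then $|N_i\setminus N_l|\ge ck\min\{1,d(x_i,x_l)/h\}$.*

*Proof.* By Chernoff's bound, a region of volume $v$ holds between $cnv-C\lambda$ and $C(nv+\lambda)$ samples, except with probability $n^{-8}$. By conditioning, the same is true of a region determined by at most four samples. We take a union bound over all choices of samples for the regions below, and over balls centered on a grid of spacing $c\rho$. Parts (a) and (b) follow, since a ball of radius $t\le1/2$ has volume of order $t^D$.

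For (c) we may take $t=\max\{\rho,d(x_i,x_l)\}\le h$. The triangle inequality gives $h_l\ge h_i-t$. Any $j\in N_i\setminus N_l$ therefore lies in the shell $h_i-2t\le d(x_i,\cdot)\le h_i$, as do all members of smaller rank. The shell has volume at most $Cth^{D-1}$, and $nth^{D-1}=kt/h\ge\lambda^2$.

For (d) let $t=d(x_i,x_l)$. If $t>h_i+h_l$ the windows are disjoint, so assume $t\le Ch$. Since $|N_i\setminus N_l|=\frac12|N_i\triangle N_l|$, it suffices to show that the symmetric difference of the two balls has volume at least $cth^{D-1}$ inside the domain.

There is an orthant of unit vectors $e$ such that $x_i+\alpha e$ lies in the domain for $0\le\alpha\le1/2$. For $p=x_i+h_ie$,
$$|p-x_l|^2-h_l^2=2h_i\langle e,x_i-x_l\rangle+\text{a term independent of }e.$$
Because $D\ge2$, a coordinate of a uniform unit vector has a uniformly continuous distribution function. So for at least half of the orthant, the displayed quantity has absolute value at least $cht$. For these directions, $p$ is at distance at least $ct$ from the boundary of the second ball. Take the radial segment centered at $p$ with half-length $ct$, reducing $c$ so that $ct\le h_i/2$. It lies wholly inside or wholly outside the second ball, and the boundary of the first ball bisects it. Half of it is thus in the symmetric difference. Integrating in polar coordinates finishes the proof. □

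Through Lemma 4.7, we condition on locations $x_1,\dots,x_n$ satisfying Lemma 4.1. The next lemma is a routine accuracy estimate.

**Lemma 4.2.** *For all outcomes and every real $\beta_0$,*
$$\Big\|\tilde V-V^*+\frac{\beta_0}{1-\gamma}\Big\|\le\frac{\|A\xi\|+L_Q\max_ih_i+2L\rho+\max_i|\beta_i-\beta_0|}{1-\gamma}.\tag{1}$$
*Both $\|\tilde V-V^*\|$ and $\|V^\pi-V^*\|$ are at most $C(h+\|A\xi\|)$. With high probability, $\|A\xi\|\le C\sqrt{\lambda/k}$.*

*Proof.* Let $q_i^*=Q^*(x_i)$. Lipschitz continuity and Lemma 4.1(a) give $V^*-L\rho\le V_{q^*}\le V^*$. For $q=q^*-\beta_0/(1-\gamma)$, the vector $F(q)-q$ is therefore within $L\rho$ of
$$A\xi+(Aq^*-q^*)-(\beta-\beta_0).$$
Now $\|\tilde q-q\|\le\|F(q)-q\|/(1-\gamma)$ gives (1). Taking $\beta_0=0$ bounds $\|\tilde q-q^*\|$ and $\|\tilde V-V^*\|$. If $\pi$ uses index $i$ at $s$, then
$$Q^*(s,a_i)\ge q_i^*-Ld(s,s_i)\ge\tilde V(s)-\|\tilde q-q^*\|,$$
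which bounds the policy loss. The last claim is Hoeffding's inequality with a union bound. □

Through Theorem 4.8, assume that the MDP is noisy and $\kappa<2/(D+1)$. We will choose constants $\eta\in(0,1)$ and $K\ge\eta^{-1/2}$. Until they are chosen, the constants $c,c_1,C$ do not depend on them. Define
$$\delta=K\big(h+(k\lambda)^{-1/2}\big),\qquad\theta=\frac1{k\lambda\delta^2},\qquad\Delta=\frac{\delta\theta}K=\frac1{K^2(k\lambda h+\sqrt{k\lambda})}.$$
We have $\theta\le K^{-2}$ and $\theta h\ge(2K)^{-2}\min\{h,(k\lambda h)^{-1}\}$. The condition on $\kappa$ says that $(kh)^{-1}$ exceeds $n^{-1/D}$ by a power of $n$. Hence
$$\theta\le\eta,\qquad\rho\le\theta h\le\Delta,\qquad\delta\to0.\tag{2}$$

Call $l$ *far* from $i$ if $d(x_i,x_l)>\rho$. Call it a *rival* of $i$ if, in addition, $d(s_i,s_l)\le\Delta$. A rival may use any action. We say that $i$ *wins* if $\tilde q_i>\tilde q_l$ for all its rivals $l$.

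**Lemma 4.3.** *At most $C\lambda^{2D}\Delta^{-m}$ indices win.*

*Proof.* Cover $\mathcal S$ with $C\Delta^{-m}$ cells of diameter at most $\Delta$. Two winners cannot be rivals, so winners whose states share a cell are within distance $\rho$ in state-action space. Apply Lemma 4.1(a). □

Now fix $i$. We design a reward bonus that is concentrated near the edge of its window. Let
$$G(\tau)=\delta\min\{\tau,\theta^{3/4}\tau^{1/4}\},\qquad\omega(\tau)=G(\tau)/\tau,\qquad M=G(1)=\delta\theta^{3/4}.$$
The function $G$ is increasing and concave, and $\omega$ is non-increasing. Set $w_j=\omega(\nu/k)$ if $j$ has rank $\nu$ in $N_i$, and $w_j=0$ outside $N_i$. For far $l$ write
$$J_l=N_i\setminus N_l,\qquad\tau_l=\min\{1,d(x_i,x_l)/h\},\qquad G_l=G(\tau_l).$$

**Lemma 4.4.** *We have $\|Aw\|\le4M$ and $\sum_jw_j^2\le3/\lambda$. For every far $l$,*
$$c_1kG_l\le\sum_{j\in J_l}w_j\le CkG_l,\tag{3}$$
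$$G_l\ge K\min\{d(x_i,x_l),\Delta\},\qquad kM\ge kG_l\ge\lambda^{3/2},\tag{4}$$
$$M\tau_l\le G_l,\qquad M\min\{\tau_l,\eta\}\le\eta^{3/4}G_l.\tag{5}$$

*Proof.* For $J\subseteq N_i$, monotonicity of $\omega$ gives
$$\sum_{j\in J}w_j\le k\int_0^{|J|/k}\omega\le4kG(|J|/k),\qquad\sum_jw_j^2\le k\int_0^\infty\omega^2=3k\theta\delta^2.$$
This proves the first two claims. With Lemma 4.1(c) and concavity it also proves the upper bound in (3). By Lemma 4.1(c) and (d), $J_l$ has at least $ck\tau_l$ members, each of weight at least $\omega(C\tau_l)\ge G_l/(C\tau_l)$. This is the lower bound.

Next, $G_l\ge\delta\min\{\tau_l,\theta\}=\min\{\delta d(x_i,x_l)/h,\delta\theta\}$, which gives the first part of (4). By (2) it also gives $kG_l\ge k\delta\rho/h\ge\lambda^{3/2}k^{1/2-1/D}\ge\lambda^{3/2}$.

The first part of (5) is concavity. For the second, if $\tau_l\le\theta$ then $M\tau_l=\theta^{3/4}G_l$. Otherwise $G_l=M\tau_l^{1/4}$, and $\min\{\tau_l,\eta\}\le\tau_l^{1/4}\eta^{3/4}$. □

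If $\gamma=0$, adding $w$ to the rewards would raise constraint $i$ relative to $l$ by at least $c_1G_l$. In general the bonus also raises $\tilde V$, and a rival whose samples lead to the raised states could gain more than $i$ does. A second bonus cancels this feedback. Let $b=4\gamma M/(1-\gamma)$, and let $\mathcal V$ be the set of vectors in $[0,b]^n$ supported on $N_i$.

**Lemma 4.5.** *For every vector of outcomes $z$ there is $v=v(z)\in\mathcal V$ such that the solution of $q^\circ=F(q^\circ)+A(w+v)$ satisfies*
$$q^\circ_i-q^\circ_l\ge\tilde q_i-\tilde q_l+c_1G_l\quad\text{for all far }l.$$

*Proof.* Consider vectors $f\in[0,b]^n$ that equal $b$ on $N_i$, and define
$$\phi(f)=\gamma\big[U(\tilde q+A(w+f))-U\tilde q\,\big].$$
We have $0\le A(w+f)\le4M+b$ and $\gamma(4M+b)=b$, so $\phi(f)\in[0,b]^n$. Replacing the coordinates of $f$ outside $N_i$ by those of $\phi(f)$ is therefore a $\gamma$-contraction of this set of vectors. Let $f$ be its fixed point. Then $v=f-\phi(f)$ belongs to $\mathcal V$.

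Put $q^\circ=\tilde q+A(w+f)$. It solves the required equation, because
$$F(q^\circ)+A(w+v)=\tilde q+A\phi(f)+A(w+f-\phi(f))=q^\circ.$$
Finally, $(Af)_i=b\ge(Af)_l$, and $(Aw)_i-(Aw)_l\ge c_1G_l$ by (3). □

The correction $v(z)$ depends on the data, which obstructs a change of measure. However, a bounded number of corrections will suffice.

**Lemma 4.6.** *$\mathcal V$ can be partitioned into at most $C_\eta$ classes, with $C_\eta$ independent of $n$ and $i$, such that $\|A(v-v')\|\le\eta M$ whenever $v$ and $v'$ share a class.*

*Proof.* We have $(Av)_l=0$ unless $d(x_i,x_l)\le Ch$. By Lemma 4.1(c) and $b\le CM$, if $d(x_l,x_{l'})\le c\eta h$ then $|(Av)_l-(Av)_{l'}|\le\eta M/3$. Choose a $c\eta h$-net of the samples within $Ch$ of $x_i$, with at most $(C/\eta)^D$ members. Classify $v$ by the values of $Av$ on this net, rounded down to multiples of $\eta M/3$. Each rounded value has at most $C/\eta$ possibilities. □

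The noise may be discrete or lie entirely in the transitions, so we cannot simply shift the rewards. We imitate the shift by resampling.

**Lemma 4.7.** *For suitable constants $\eta$ and $K$, and every $i$,*
$$\mathbb P(\text{constraint }i\text{ has slack}\le\rho)\le C\,\mathbb P(i\text{ wins})+Cn^{-3}.$$

*Proof.* Fix a class from Lemma 4.6 and a representative $v'$ of it. The vector $u=w+v'$ does not depend on the outcomes.

*Resampling.* Let $p_j=Bu_j/\sigma_j^2$, which is at most 1 because $u_j\le C\delta$. Draw independent Bernoulli variables $I_j$ with means $p_j$. If $I_j=0$, put $z'_j=z_j$. Otherwise draw $z_j'$ afresh from the law with density $1+(y(\cdot)-Q^*(x_j))/B$ relative to the law of $z_j$. The increments $\zeta_j=y(z_j')-y(z_j)$ are independent, and
$$\mathbb E\zeta_j=u_j,\qquad|\zeta_j|\le BI_j.$$

Consider the pairs $(J,g)=(N_i\cap N_l,M)$ for all $l$, and $(J,g)=(J_l,G_l)$ for far $l$. By Lemmas 4.1(c) and 4.4, each satisfies $\sum_Ju_j\le Ckg$ and $kg\ge\lambda^{3/2}$. Bernstein's inequality shows that with high probability, for all these pairs,
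$$\sum_{j\in J}I_j\le Ckg,\qquad\Big|\sum_{j\in J}(\zeta_j-u_j)\Big|\le C\lambda^{-1/4}kg.\tag{6}$$
Work on this event, intersected with $\|A\xi\|\le C\sqrt{\lambda/k}$.

Let $q'$ and $V'$ be the NP-ALP solution for the outcomes $z'$. The noise of these outcomes is $\xi+\zeta$, and $\|A\zeta\|\le CM$. Lemma 4.2 thus gives $\|V'-V^*\|=o(1)$. Replacing $z_j$ by $z_j'$ changes $r+\gamma V'(s')$ by $\zeta_j$, up to an error of at most $2\|V'-V^*\|I_j$. By (6) we can therefore write, with $F$ still built from the original outcomes,
$$q'=F(q')+A(u+e),$$
where $e$ is supported on $N_i$ and, uniformly over far $l$,
$$\|Ae\|=o(M),\qquad(Ae)_i-(Ae)_l=\frac1k\sum_{j\in J_l}e_j=o(G_l).$$

*Effect on the rivals.* Suppose that $v=v(z)$ lies in the chosen class, and take $q^\circ$ from Lemma 4.5. Subtracting the two fixed point equations gives
$$q'-q^\circ=A\psi+Ae,\qquad\psi=\gamma(Uq'-Uq^\circ)+v'-v.$$
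Since $\|A(v'-v)\|$ and $\|Ae\|$ are at most $\eta M$, we get $\|q'-q^\circ\|\le2\eta M/(1-\gamma)$. It follows that $\|\psi\|\le CM$ and $\|A\psi\|\le C\eta M$. Using $|N_i\triangle N_l|\le Ck\tau_l$ and (5),
$$|(A\psi)_i-(A\psi)_l|\le CM\min\{\tau_l,\eta\}\le C\eta^{3/4}G_l.$$
Choose $\eta$ so that this last coefficient is at most $c_1/4$. Then
$$q_i'-q_l'\ge\tilde q_i-\tilde q_l+\tfrac12c_1G_l\quad\text{for all far }l.$$

Suppose also that constraint $i$ has slack at most $\rho$ under $z$, and let $l$ be a rival. By (2) and (4), both $\rho$ and $d(s_i,s_l)$ are at most $G_l/K$. Therefore
$$\tilde q_i-\tilde q_l\ge-\rho-Ld(s_i,s_l)\ge-(1+L)G_l/K.$$
Choose $K>\max\{\eta^{-1/2},2(1+L)/c_1\}$. Then $i$ wins under $z'$. Writing $\mathbb P'$ for the law of $z'$, we have shown
$$\mathbb P(\text{slack}\le\rho,\ v(z)\text{ in the class})\le\mathbb P'(i\text{ wins})+Cn^{-3}.\tag{7}$$

*Change of measure.* The density of $\mathbb P'$ relative to $\mathbb P$ is $\prod_j(1+u_j\xi_j/\sigma_j^2)$. This is at most $\exp(Z)$, where $Z=\sum_ju_j\xi_j/\sigma_j^2$. By Lemma 4.4,
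$$\sum_ju_j^2\le6/\lambda+2kb^2\le C/\lambda.$$
Under $\mathbb P'$ the terms of $Z$ are independent, and $Z$ has mean $\sum_ju_j^2/\sigma_j^2\le C/\lambda$. Hoeffding's inequality gives $\mathbb P'(Z>C_2)\le n^{-3}$ for a constant $C_2$. Hence
$$\mathbb P'(i\text{ wins})\le\exp(C_2)\,\mathbb P(i\text{ wins})+n^{-3}.$$
Substitute this into (7) and sum over the classes. □

These lemmas yield our main result.

**Theorem 4.8.** *If the MDP is noisy and $0<\kappa<2/(D+1)$, the expected number of Bellman constraints with slack at most $\rho$, and in particular $\mathbb E|\hat{\mathcal S}|$, is at most*
$$C\lambda^{2D}\big(\sqrt{k\lambda}+k\lambda h\big)^m.$$

*Proof.* Sum Lemma 4.7 over $i$, apply Lemma 4.3, and substitute the value of $\Delta$. Sample locations that violate Lemma 4.1 contribute $O(n^{-2})$. □

The bound has exponent $m$ rather than $D$, and it needs no gap between good and bad actions. It holds even when a whole continuum of actions is optimal.

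We now give two lower bounds. The first applies to any function of the form that NP-ALP returns.

**Lemma 4.9.** *If $W(s)=\max_{i\in I}\{\alpha_i-Ld(s,\bar s_i)\}$ satisfies $\|W-V^*\|\le\epsilon$, then $|I|\ge c\,((L-L_Q)/\epsilon)^m$.*

*Proof.* If $i$ attains the maximum at $s$, then
$$Ld(s,\bar s_i)\le W(\bar s_i)-W(s)\le L_Qd(s,\bar s_i)+2\epsilon.$$
So the balls of radius $2\epsilon/(L-L_Q)$ around the $\bar s_i$ cover $\mathcal S$. □

**Lemma 4.10.** *Suppose that the samples are uniform on the torus and $L>C_*L_Q/(1-\gamma)$, for a suitable $C_*$ depending only on $D$ and $|\mathcal A_0|$. With high probability $|\hat{\mathcal S}|\ge ct^{-m}$, in each of two cases:*

*(i) $\kappa>2/(D+2)$ and $t=\max\{\rho,\lambda^2/(kh)\}$;*

*(ii) the MDP is noiseless and $t=\rho$.*

*Proof.* All estimates below hold with high probability. In both cases $t=o(h)$ and $\|A\xi\|=o(h)$.

Let $n_i(\alpha)$ count the samples within distance $\alpha$ of $x_i$, so that
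$$\beta_i=L\int_0^{Ch}\big(1-n_i(\alpha)/k\big)_+\,d\alpha.$$
Given $x_i$, the count $n_i(\alpha)-1$ is binomial. Its mean is at most $Ck$ and does not depend on $x_i$. Apply Bernstein's inequality at the radii where this mean is an integer, and use monotonicity in between. The deviations are uniformly $O(\sqrt{k\lambda})$. Hence there is $\beta_0$ with
$$\max_i|\beta_i-\beta_0|\le Ch\sqrt{\lambda/k}=o(\rho).$$

Let $C_0$ denote constants that depend only on $D$ and $|\mathcal A_0|$. By (1), the oscillation of $\tilde V-V^*$ is at most $C_0L_Qh/(1-\gamma)+o(h)$. Write
$$\tilde q=Ag+A\xi-\beta,\qquad g_j=Q^*(x_j)+\gamma(\tilde V-V^*)(s_j').$$
If $d(x_i,x_l)\le2t$, the two windows differ by exchanging at most $C_0kt/h$ samples. On their union, $g$ has oscillation at most $C_0L_Qh/(1-\gamma)+o(h)$. In case (i), Hoeffding's inequality gives $|(A\xi)_i-(A\xi)_l|\le C\sqrt{\lambda t/(kh)}=o(t)$ for all such pairs. In case (ii) this difference is zero. So, for $C_*$ large enough,
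$$|\tilde q_i-\tilde q_l|\le\Big(\frac{C_0L_Q}{1-\gamma}+o(1)\Big)t<0.9Lt.\tag{8}$$

Let $i\in\hat{\mathcal S}$ attain the maximum defining $\tilde V(s)$, and suppose that $d(s,s_i)\ge t$. Move a distance $t$ from $s_i$ along a shortest path to $s$, reaching $\bar s$. By Lemma 4.1(a), some $x_l$ lies within $t/10$ of $(\bar s,a_i)$. Then $d(x_i,x_l)\le2t$ and $d(s,s_l)\le d(s,s_i)-0.9t$. By (8), $\tilde q_l-Ld(s,s_l)>\tilde V(s)$, a contradiction. The balls of radius $t$ around the active states therefore cover $\mathcal S$. □

The first corollary uses the value of $k$ prescribed by Pazis and Parr (2013, Corollary 4.10).

**Corollary 4.11.** *Let $k\asymp\lambda^{D/(D+2)}n^{2/(D+2)}$ and $\epsilon=(\lambda/n)^{1/(D+2)}$. In every noisy MDP satisfying the assumptions of Section 3, with high probability $\|V^*-V^\pi\|\le C\epsilon$ and $|\hat{\mathcal S}|\ge c\,\epsilon^{-m}$, while*
$$\mathbb E|\hat{\mathcal S}|\le C\epsilon^{-m}(\ln n)^{2D+2m}.$$
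*The same conclusions hold without the noise assumption if an independent fair $\pm1$ is added to each observed reward.*

*Proof.* Here $h\asymp\sqrt{\lambda/k}\asymp\epsilon$ and $k\lambda h\asymp\lambda^2/\epsilon$. Apply Lemma 4.2, Lemma 4.9 and Theorem 4.8. The coin flips leave $Q^*$ and all policy values unchanged, and they make every variance at least 1. □

For example, with two state dimensions and one action dimension, NP-ALP keeps about $n^{2/5}$ of its $n$ constraints.

**Corollary 4.12.** *Assume uniform samples on the torus and $L>C_*L_Q/(1-\gamma)$. In every noisy MDP, in probability,*
$$\frac{\ln|\hat{\mathcal S}|}{\ln n}\longrightarrow\begin{cases}\dfrac{m\kappa}2,&0<\kappa\le\dfrac2{D+2},\\[3mm]\dfrac mD\big((D+1)\kappa-1\big),&\dfrac2{D+2}\le\kappa<\dfrac2{D+1}.\end{cases}$$
*These limits are strictly below $m/D$. If instead $\kappa\ge2/(D+1)$, or the MDP is noiseless, then $|\hat{\mathcal S}|\ge n^{m/D-o(1)}$ with high probability.*

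*Proof.* We have $\sqrt k=n^{\kappa/2+o(1)}$ and $kh=n^{((D+1)\kappa-1)/D+o(1)}$. Theorem 4.8 and Markov's inequality give the upper bounds. Lemmas 4.2 and 4.9 give the lower bound in the first range. Lemma 4.10 gives all the remaining lower bounds. □

With finitely many actions ($m=D$), this determines the exponent for every $\kappa\in(0,1)$. A noiseless problem keeps $n^{1-o(1)}$ constraints. Under the standard tuning, the same problem with coin flips added keeps $n^{D/(D+2)+o(1)}$.

## 5 Related Work

Pazis and Parr (2011) introduced NP-ALP, and Pazis and Parr (2013) added nearest-neighbor averaging. They show that inactive constraints can be discarded and observe that solutions are sparse, but their only bound on the solution size is $n$. Later analyses of nearest-neighbor reinforcement learning (Shah and Xie 2018; Zhao and Lai 2023) concern accuracy, and we claim no novelty for the rate in Lemma 4.2. Belomestny (2026) studies the effect of noise on a different quantity, the number of simulator calls needed for planning.

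In parametric ALP, compactness comes from a small feature set (de Farias and Van Roy 2004) or explicit regularization (Petrik et al. 2010). Senapati and Blanchet (2026) remove constraints from convex regression while preserving a risk bound. One could similarly thin an NP-ALP solution to a net after solving it. Our results show that the unmodified program already reaches that size, up to logarithmic factors.

Polyanskiy and Wu (2020) call such behavior self-regularization. They prove it for maximum likelihood in one-dimensional mixture models, and Han, Shen and Wu (2026) treat Gaussian mixtures in all dimensions. Noise has the opposite effect on support vector machines, where it forces linearly many support vectors (Steinwart 2003). Random perturbation is also known to keep Pareto sets small (Beier and Vöcking 2004).

The closest mathematical antecedent is the work of Abramson and Evans (2014) on the set where a Lévy process touches its Lipschitz minorant. That set is discrete for Brownian motion, and has positive measure for processes of bounded variation with small drift. Their analysis rests on the Markov structure of one-dimensional time.

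For Gaussian fields with multivariate time, Molchan (1999; 2026) finds the logarithmic asymptotics of the probability of staying below a barrier by comparing it with the location of the maximum. We borrow that comparison, and the idea of moving a barrier by a change of measure (see also Aurzada and Dereich 2013). Our field is not Gaussian, need not have stationary increments, and is defined through a nonlinear fixed point. Lemmas 4.4–4.7 address these three differences. The use of a net to separate a value function from its data resembles an argument of Agarwal, Kakade and Yang (2020).

## 6 Limitations

The upper and lower bounds in Corollary 4.11 differ by logarithmic factors. We treat $\gamma$ as fixed, and the constant from Lemma 4.6 is exponential in a power of $1/(1-\gamma)$. Lemma 4.10 and Corollary 4.12 are proved only for uniform samples on the torus with $L$ sufficiently large. We do not cover $D=1$, where Lemma 4.1(d) fails because samples near the end of an interval share the same window.
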